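# The Minimax Regret for Reserve Prices in Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to an absolute constant, the minimax regret of a seller who sets the reserve price in $T$ second-price auctions and sees only the revenue. If the bids are i.i.d. from an arbitrary distribution on $[0,1]$ and the best reserve price earns $\mu^*$ per auction, this regret is
$$\Theta\Big(\min\big\{\mu^*T,\ (\mu^*T)^{2/3},\ (\mu^*)^{1/4}\sqrt T\big\}\Big).$$
One algorithm attains the upper bound without knowing the number of bidders, $\mu^*$, or $T$. The lower bound holds for every number $m\ge2$ of bidders, even if $m$ is known. The earlier bound of Cesa-Bianchi, Gentile, and Mansour was $\tilde O(\sqrt T/\mu^*)$ and required knowledge of $m$.

**Index Terms**—Online learning, reserve prices, censored feedback, minimax regret.

## I. INTRODUCTION

Suppose that a website sells an advertising slot many times through an exchange. Before each sale it names a reserve price. The exchange runs a second-price auction and reports the payment, but it reports neither the bids nor their number. Valuable buyers may be rare, so the average payment may be far below the largest possible one. How much revenue must the website give up while it learns a good reserve price?

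Cesa-Bianchi, Gentile, and Mansour [6] modeled this problem by $T$ auctions, each with $m\ge 2$ bids drawn independently from one unknown distribution on $[0,1]$. Let $\mu^*$ be the expected revenue of the best reserve price. Their main theorem bounds the regret, with probability $1-\delta$, by
$$O\left(\frac{\sqrt{T(\log\log\log T+\log(1/\delta))}\,\log\log T}{\mu^*}\right).$$
The theorem requires $m$ to be known, a parameter to be tuned to $\mu^*$, and $T$ to exceed $(\mu^*)^{-8}$. They also proved an $\Omega(\sqrt T)$ lower bound for two bidders and constant $\mu^*$. They asked whether the factor $1/\mu^*$ can be removed, and how to proceed when $m$ is unknown.

### A. Our Results

We answer both questions by finding the optimal rate. Let
$$\Phi(v,T)=\min\big\{vT,\ (vT)^{2/3},\ v^{1/4}\sqrt T\big\},\qquad L=\ln(20/\delta).$$
Our algorithm is given only $T$ and $\delta$. Its regret is $O(L\,\Phi(\mu^*,T/L))$, both in expectation and with probability $1-\delta$ (Theorem 1). In particular, for every $T$ the regret is
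$$O\big((\mu^*)^{1/4}\sqrt{T\ln(20/\delta)}\big).$$
Thus the exponent of $\mu^*$ moves from $-1$ to $+1/4$, and no logarithm of $T$ remains. Theorem 2 shows that the bound is tight in $T$, $\mu^*$, and $\delta$ simultaneously, for each $m\ge2$.

The exponent $1/4$ comes from balancing two sources of information. Think of prices of order one that sell with probability $v$. Two bids clear such a price with probability about $v^2$. From $n$ observations of the second-highest bid, one can reconstruct the revenue curve only to accuracy $n^{-1/2}$. Within a cell of width $h$, however, the same data determine revenue *differences* to accuracy $\sqrt{h/n}$. The $1/h$ cells can then be compared by playing one price from each, which gives accuracy $\sqrt{v/(hn)}$. The two errors are equal at $h=\sqrt v$, where both are $v^{1/4}n^{-1/2}$.

Our algorithm accordingly eliminates prices within cells and lets a bandit rule choose among cells. Only the cell containing the optimum has to be estimated correctly, so the analysis takes no union bound over cells. Each cell fits the number of bidders at its highest surviving price. A monotonicity property of order statistics makes this fit equally accurate at the lower prices.

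Section III extends the upper bound to a binomial, Poisson, or negative binomial number of bidders, with the family and its parameters unknown. Section IV treats the realized regret and removes the knowledge of $T$.

### B. Related Work

The closest work is [6]. We take from it the idea of recovering the law of the highest bid from that of the second-highest, and the idea of exploring at the lowest price that may still be optimal. We know of no better published bound for this model. The survey [12] reports $O(\sqrt{T\log T})$ with a distribution-dependent constant. The $\tilde O(\sqrt T)$ bounds of [5] and [15] need stronger feedback, namely the revenue of every reserve above the one played. Offline learning of reserves is studied in [8], and with censored bids in [10].

For posted prices, Kleinberg and Leighton [9] obtained the rate $\tilde\Theta(T^{2/3})$. Our lower bound follows their idea of perturbing an equal-revenue distribution. We tune the height and the width of the perturbation separately, because the second-highest bid reveals steep perturbations. Geometric price grids and price-dependent exploration appear in [3] and [4]. The posted-price guarantees there have the form of our middle term $(\mu^*T)^{2/3}$, up to logarithms.

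Three further tools are borrowed. An exploration bonus inversely proportional to the number of plays is used in [13]. Confidence levels that loosen as the final accuracy is approached come from [1] and [2]. Abandoning a price when its cumulative revenue crosses a line is a sequential test in the sense of Wald [14].

## II. FIXED BUT UNKNOWN NUMBER OF BIDDERS

### A. Preliminaries

In each round, $m\ge2$ bids are drawn independently from a distribution $F$ on $[0,1]$, independently of the past. Atoms are allowed. Let $B^{(1)}\ge B^{(2)}$ be the two highest bids. A reserve price $p\in[0,1]$ yields the revenue
$$R(p)=p\,\mathbb 1\{B^{(1)}\ge p\}+(B^{(2)}-p)_+ .$$
In round $t$ the seller chooses $p_t$ and observes only $R_t(p_t)$. Write
$$y(p)=\mathbb P(B^{(1)}\ge p),\qquad s(p)=\mathbb P(B^{(2)}\ge p),\qquad w(p)=y(p)-s(p).$$
The expected revenue is
$$\mu(p)=p\,y(p)+\int_p^1s(x)\,dx. \tag{1}$$
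It is upper semicontinuous, so it attains its maximum $\mu^*$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mu^*-\mu(p_t)\big).$$
Playing $p$ reveals $\mathbb 1\{B^{(2)}\ge x\}=\mathbb 1\{R(p)\ge x\}$ for every $x>p$. If $p>0$, it also reveals $\mathbb 1\{B^{(1)}\ge p\}=\mathbb 1\{R(p)>0\}$.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Proofs are in the appendix.

**Fact 1.** *Let $\mu^*\le v\le 1$, $v>0$, and $0\le a\le p\le1$. Then*
$$-p\big(y(a)-y(p)\big)\le\mu(p)-\mu(a)\le(p-a)w(p)-a\big(y(a)-y(p)\big), \tag{2}$$
$$\frac{\mu(p)}{p+2v}\le y(p)\le\frac{2v}{p+v},\qquad \mathbb E[R(p)^2]\le5v\sqrt{p+v}. \tag{3}$$

For $\theta\in[-1,\frac12]$ define
$$\sigma_\theta(y)=y-(1-y)\int_0^{-\ln(1-y)}e^{\theta x}\,dx\quad(0\le y<1),\qquad\sigma_\theta(1)=1. \tag{4}$$
For $\theta\ne0$ this says $y-\sigma_\theta(y)=\big((1-y)^{1-\theta}-(1-y)\big)/\theta$. If a single bid reaches $p$ with probability $q$, then $1-y(p)=(1-q)^m$ and $w(p)=mq(1-q)^{m-1}$. Hence, with $\theta=1/m$,
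$$s(p)=\sigma_\theta(y(p))\quad\text{for all }p\in[0,1]. \tag{5}$$
The upper bound uses nothing about the law of $(B^{(1)},B^{(2)})$ except that (5) holds for some $\theta\in[-1,\frac12]$.

**Lemma 1.** *Each $\sigma_\theta$ is an increasing bijection of $[0,1]$. Let $\psi_\theta$ be its inverse.*

*(i) We have $y^2/4\le\sigma_\theta(y)\le y^2$. For $0<s\le s'\le 1$ we have $1\le\psi_\theta(s')/\psi_\theta(s)\le s'/s$.*

*(ii) If $0\le y<y_0\le1$, then*
$$\big(y-\sigma_\theta(y)\big)\frac{\sigma_\theta(y_0)-\sigma_\theta(y)}{y_0-y}\le8y_0^2 .$$

*(iii) If $\theta>\theta'$, then $\psi_\theta/\psi_{\theta'}$ is at least one and nonincreasing on $(0,1]$.*

*(iv) For $t\le\ln\frac18$, the function $\Lambda(\theta,t)=\ln\psi_\theta(e^t)$ satisfies $\partial_\theta\Lambda\ge c$ and $|\partial_t^2\Lambda|+|\partial_t\partial_\theta\Lambda|\le C$.*

Part (iii) is the monotonicity property mentioned in the introduction: the relative error caused by a wrong $\theta$ can only shrink as the price is lowered.

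We also need two standard deviation bounds. The first is a localized Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

**Lemma 2.** *Take $n$ i.i.d. real samples and an interval $J$ of probability at most $\alpha$. Let $D$ be the supremum, over half-lines $H$, of the absolute difference between the empirical frequency and the probability of $J\cap H$. Then $\mathbb E D\le3\sqrt{\alpha/n}$. If $0<x\le n\alpha$, then $D\le4\sqrt{\alpha x/n}$ with probability at least $1-4e^{-x}$.*

**Lemma 3.** *Let $X_j$ be the partial sums of independent copies of $R(p)$, where $\mathbb E[R(p)^2]\le V$. For a budget $b>0$, define the deficit*
$$Z=\sup_{j\ge1}\Big(\mu(p)-\frac{X_j+b}{j}\Big)_+ .$$
*Then $\mathbb P(Z>x)\le e^{-2bx/V}$ for all $x>0$.*

### B. The Algorithm

Algorithm 1 receives a number $v\in[L/T,1]$ that is meant to approximate $\mu^*$ within a constant factor. Algorithm 2 supplies this number. We fix $A=4\cdot10^5$, $c_0=10^{-8}$, and a sufficiently large absolute constant $\kappa$. We have not optimized these constants.

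*Cells.* Put
$$h=\max\Big\{c_0\sqrt v,\ \Big(\frac{L}{vT}\Big)^{1/3}\Big\}\le 1,\qquad a_k=v\big((1+h)^k-1\big),\quad k=0,1,\dots$$
Cell $k$ is the interval $(a_k,a_{k+1}]$. We keep only the cells that meet the grid $\Gamma=\{1/T,2/T,\dots,1\}$. Define
$$z_k=\frac{v}{a_k+v},\qquad d_k=a_{k+1}-a_k=\frac{hv}{z_k},\qquad \Delta_k=\frac{d_kz_k^2}{a_{k+1}} .$$
By (3), a good price in cell $k$ sells with probability of order $z_k$.

*Stages.* Put
$$W=\sqrt{LvT/h},\qquad\epsilon_i=2^{-i}hv,\qquad S=\min\{i\ge0:T\epsilon_i\le W\},\qquad L_i=L+S-i.$$
Let $n_i=\lceil\kappa L_ih/\epsilon_i^2\rceil$ for $i<S$, and let $n_S=T$. In stage $i$, every price played on behalf of cell $k$ has the budget
$$b_k=4L_i\,v\sqrt{a_k+v}\,/\,\epsilon_i .$$

To *hold* such a price against a target $\lambda$ means to play it repeatedly. The price is *dropped* as soon as the revenue $X_j$ from the first $j$ plays of this hold satisfies $X_j+b_k<j\lambda$.

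---

**Algorithm 1** (input $T$, $L$, $v$)

Initialize $P_k=\Gamma\cap(a_k,a_{k+1}]$. At the start of each stage $i=0,\dots,S$, set $\ell_k=\max\{a_k,\min P_k-1/T\}$ and $u_k=\max P_k$. Then run the following phases.

1. **Compete.** Treat all the $a_k$ and $\ell_k$ as separate arms. For $n_i$ rounds, play an arm with the largest index $(X+b_k)/N$. Here $N$ and $X$ are the arm's number of plays and total revenue in this phase, and the index is infinite if $N=0$. If $i=S$, stop. Otherwise let $\bar R$ be the average revenue of the phase and set $\lambda=\min\{\bar R,v\}-(A+4)\epsilon_i$.

2. **Sweep.** Hold the prices $\ell_k$ against $\lambda$, one after another in increasing order, until $n_i$ rounds have been used in total. If all are dropped earlier, go to the next stage. Otherwise let $\hat s(x)$ be the fraction of these $n_i$ revenues that are at least $x$.

3. **Calibrate** (only if $i\ge1$). For each $k$, hold $u_k$ against $\lambda$ for at most $\lceil n_id_k\rceil$ rounds. Let $\hat y_k$ be the fraction of these rounds with positive revenue. Choose $\hat\theta_k\in[-1,\frac12]$ minimizing $|\psi_{\hat\theta_k}(\hat s(u_k))-\hat y_k|$, and set
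$$\hat\mu_k(p)=p\,\psi_{\hat\theta_k}(\hat s(p))+\int_p^{u_k}\hat s(x)\,dx .$$

4. **Prune.** If $i=0$, keep the $p\in P_k$ with $\hat s(\min P_k)-\hat s(p)\le72\Delta_k$. If $i\ge1$, keep the $p\in P_k$ with $\hat\mu_k(p)\ge\max_{P_k}\hat\mu_k-\epsilon_i$.

---

The sets $P_k$ never become empty. The sweep discards poor low prices at a cost comparable to their budgets, and it is unlikely to move past the optimal cell. Its observations are therefore uncensored on that cell. The estimates for other cells may be wrong, but the budgets limit the resulting loss.

---

**Algorithm 2** (input $T$, $\delta$)

Set $L=\ln(20/\delta)$. For levels $j=0,1,\dots$, let $x_j=\sqrt{2^{-j}LT}$ and do the following.

1. For $l=0,\dots,j$, play the price $2^{-l}$ for $\lceil6\cdot2^{j-l}(x_j+l)\rceil$ rounds.
2. If some price $2^{-l}$ sold in a fraction at least $2^{l-j}$ of its rounds at this level, set $v=\min\{1,24\cdot2^{-j}\}$ and leave the loop.

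If $vT\ge L$, run Algorithm 1 with input $T,L,v$. Otherwise play the price 0. All play is cut off after $T$ rounds in total.

---

### C. Regret Analysis

Let $p^\circ$ maximize $\mu$ over $\Gamma$. We omit the index $k$ for the cell that contains $p^\circ$. Stage $i\ge1$ is called *sound* if, when it starts,
$$p^\circ\in P,\qquad\min_{p\in P}\mu(p)\ge\mu(p^\circ)-A\epsilon_i,\qquad s(\min P)-s(\max P)\le144\Delta. \tag{6}$$
Stage 0 is sound by convention. The main work is in the next lemma.

**Lemma 4.** *Suppose that $\mu^*\le v\le48\mu^*$ and that stage $i<S$ is sound. Conditionally on the past, stage $i+1$ is sound with probability at least $1-15e^{-L_i}$.*

Adding up the budgets then gives a regret bound.

**Lemma 5.** *If $\mu^*\le v\le48\mu^*$, the regret of Algorithm 1 is at most $CW$, both in expectation and with probability at least $1-12e^{-L}$.*

Estimating $\mu^*$ costs only $O(\sqrt{\mu^*LT})$, and we obtain our main result.

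**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $m\ge2$, every distribution $F$ on $[0,1]$, every $T\ge1$, and every $\delta\in(0,1]$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le C\,L\,\Phi(\mu^*,T/L)=C\min\Big\{\mu^*T,\ L^{1/3}(\mu^*T)^{2/3},\ (\mu^*)^{1/4}\sqrt{LT}\Big\}$$
*with probability at least $1-\delta$, where $L=\ln(20/\delta)$. The same bound holds for $\mathbb E[\mathrm{Reg}_T]$.*

### D. Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $v\in(0,1]$, $T\ge1$, and $0<\delta\le1/20$. For every algorithm, possibly randomized and depending on these four numbers, there is a distribution $F$ with $v/16\le\mu^*\le v$ such that*
$$\mathbb P\big(\mathrm{Reg}_T\ge c\,L\,\Phi(v,T/L)\big)>\delta .$$

Taking $\delta=1/20$ in both theorems gives, uniformly in $m$, $v$, and $T$,
$$\inf_{\text{algorithms}}\ \sup_{F:\ \mu^*\le v}\mathbb E[\mathrm{Reg}_T]=\Theta\big(\Phi(v,T)\big),\qquad
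\Phi(v,T)=\begin{cases}vT,&T\le v^{-1},\\ (vT)^{2/3},&v^{-1}\le T\le v^{-5/2},\\ v^{1/4}\sqrt T,&T\ge v^{-5/2}.\end{cases}$$

## III. RANDOM NUMBER OF BIDDERS

Now let the number $M$ of bidders be drawn afresh in every round, independently of the bids. The seller does not see it. We allow $M\in\{0,1\}$ and count missing bids as zero. Several common models of participation satisfy (5), which is the reason for admitting $\theta\le0$.

**Theorem 3.** *Theorem 1 holds, with the same algorithm and constant, if $M$ is binomial with at least two trials, Poisson, or negative binomial with shape parameter at least one. The last case includes the geometric law on $\{0,1,\dots\}$.*

Theorem 3 of [6] has a different scope. It covers general laws on $\{2,3,\dots\}$, but the law must be known and the bound carries a factor $(\mu^*)^{-2}$.

## IV. EXTENSIONS

### A. Bounding the Realized Regret

The rate does not change if we compete with the best price in hindsight.

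**Theorem 4.** *In the setting of Theorem 1 or Theorem 3,*
$$\mathbb E\sup_{p\in[0,1]}\Big|\sum_{t=1}^T\big(R_t(p)-\mu(p)\big)\Big|\le C\sqrt{\mu^*T}. \tag{7}$$
*Consequently, if $\mu^*T\ge1$, Algorithm 2 with $\delta=1$ satisfies*
$$\mathbb E\Big[\sup_{p}\sum_{t=1}^T\big(R_t(p)-R_t(p_t)\big)\Big]\le C\,\Phi(\mu^*,T).$$

By (7), a seller who sees all bids and plays the empirically best price loses $O(\sqrt{\mu^*/t})$ in round $t$. That seller has expected regret $O(\sqrt{\mu^*T})$. For long horizons, Theorem 2 therefore shows that seeing only the revenue costs a factor of order at least $(\mu^*)^{-1/4}$ in the worst case.

### B. The Case of Unknown Time Horizon

As in [6], we restart on blocks of doubling length. For $r=0,1,\dots$, run Algorithm 2 for $2^r$ rounds with horizon $2^r$ and $\delta=1$.

**Theorem 5.** *In the setting of Theorem 1 or Theorem 3, this algorithm has no input and satisfies $\mathbb E[\mathrm{Reg}_T]\le C\,\Phi(\mu^*,T)$ for all $T\ge1$.*

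## V. CONCLUSIONS AND DISCUSSION

For any fixed number of bidders, the minimax regret is $\Theta(\Phi(\mu^*,T))$. Knowing $m$, $\mu^*$, or $T$ improves the expected regret by at most a constant factor in the worst case. The information carried by the second-highest bid begins to improve the worst-case rate after about $(\mu^*)^{-5/2}$ auctions.

Our constants are too large for direct use, and it would be useful to reduce them. We also have not determined the exact rate for an arbitrary law of $M$. In that case the function linking $y$ to $s$ need not be convex, and Lemma 1 does not apply.

## APPENDIX: MAIN PROOFS

We use the following standard inequalities.

- *DKW* [11]. The empirical distribution function of $n$ i.i.d. samples is uniformly within $\sqrt{x/(2n)}$ of the true one with probability at least $1-2e^{-x}$.
- *Freedman* [7]. Consider martingale differences bounded by one whose conditional variances sum to at most $V$. Their sum exceeds $\sqrt{2Vx}+x$ with probability at most $e^{-x}$.
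- *Chernoff.* A binomial variable with mean at most $\nu$ is at least $2\nu$ with probability at most $e^{-\nu/3}$. One with mean at least $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$.

**Proof of Fact 1.** By (1), $\mu(p)-\mu(a)=py(p)-ay(a)-\int_a^ps$. On $[a,p]$ we have $s(p)\le s(x)\le y(a)$, which gives (2).

The upper bound on $y(p)$ follows from $py(p)\le v$ and $y(p)\le 1$. Lemma 1(i) gives $s\le y^2$, so
$$\int_p^1s\le\int_0^\infty\min\{y(p),v/x\}^2dx=2v\,y(p).$$
This gives the lower bound on $y(p)$. Finally, $s(x)\le y(x)^{3/2}\le(v/x)^{3/2}$, and so
$$\mathbb E[R(p)^2]=p^2y(p)+\int_p^12x\,s(x)\,dx\le pv+4v^{3/2}\le5v\sqrt{p+v}.\qquad\square$$

**Proof of Lemma 1.** By (4), $\sigma_\theta$ is continuous on $[0,1]$, $\sigma_\theta(0)=\sigma_\theta'(0)=0$, and $\sigma_\theta''(y)=(1-\theta)(1-y)^{-1-\theta}$. Therefore
$$\sigma_\theta(y)=\sum_{j\ge2}\pi_j(\theta)y^j,\qquad\pi_2=\frac{1-\theta}2\ge\frac14,\qquad\pi_{j+1}=\frac{j-1+\theta}{j+1}\,\pi_j. \tag{8}$$
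The coefficients are nonnegative and sum to one. So $\sigma_\theta$ is an increasing convex bijection, and (i) follows. Formula (4) also shows that $\partial_\theta\sigma_\theta(y)<0$ for $0<y<1$.

(ii) Write $w=y-\sigma_\theta(y)$. For $j\ge2$,
$$\frac{y_0^j-y^j}{y_0-y}\le y_0\sum_{l=0}^{j-2}y^l+y_0y^{j-2}\le2y_0\frac{1-y^j}{1-y}.$$
Averaging with the weights $\pi_j$ bounds the difference quotient of $\sigma_\theta$ by $2y_0\big(1+w/(1-y)\big)$. Next,
$$\sigma_\theta(y)\ge\sigma_{1/2}(y)=\big(1-\sqrt{1-y}\big)^2 .$$
Hence $w\le2\sqrt{1-y}\,(1-\sqrt{1-y})$ and $w^2/(1-y)\le4\sigma_\theta(y)$. The left side of (ii) is thus at most $2y_0(w+4\sigma_\theta(y))\le8y_0y$.

(iii) The ratio is at least one because $\sigma_\theta\le\sigma_{\theta'}$. Fix $0<s_0\le s\le 1$. Put $y_0=\psi_{\theta'}(s_0)$ and $r=\psi_\theta(s_0)/y_0\ge1$. On $[0,1/r]$ consider
$$G(y)=\sigma_\theta(ry)-\sigma_{\theta'}(y)=\sum_{j\ge2}\big(r^j\pi_j(\theta)-\pi_j(\theta')\big)y^j .$$
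We argue as in Descartes' rule of signs. Since $G(y_0)=0$, there is a first index $j_0$ with a nonnegative coefficient. By the recursion in (8), all later coefficients are nonnegative. So $G(y)/y^{j_0}$ is nondecreasing, and $G\ge0$ on $[y_0,1/r]$.

For $y=\psi_{\theta'}(s)$ it follows that either $ry>1$ or $\sigma_\theta(ry)\ge s$. In both cases $\psi_\theta(s)\le ry$.

(iv) The function
$$g(\theta,y)=\frac{\sigma_\theta(y)}{y^2}=(1-\theta)\int_0^1(1-x)(1-xy)^{-1-\theta}dx$$
is smooth and positive on the compact set $[-1,\frac12]\times[0,2^{-1/2}]$. Its $\theta$-derivative is negative there, including at $y=0$, where it equals $-\frac12$. Thus, for $e^x\le2^{-1/2}$, the partial derivatives of $H(\theta,x)=2x+\ln g(\theta,e^x)$ satisfy
$$2\le H_x\le C,\qquad c\le-H_\theta\le C,\qquad|H_{xx}|+|H_{x\theta}|\le C.$$
For $t\le\ln\frac18$, part (i) gives $e^{\Lambda}\le2^{-1/2}$. Differentiating $H(\theta,\Lambda(\theta,t))=t$ yields
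$$\Lambda_\theta=-\frac{H_\theta}{H_x},\qquad\Lambda_{tt}=-\frac{H_{xx}}{H_x^3},\qquad\Lambda_{t\theta}=-\frac{H_{x\theta}+H_{xx}\Lambda_\theta}{H_x^2},$$
and the claim follows. $\square$

**Proof of Lemma 2.** Let $N$ samples fall in $J$. Given $N$, they are i.i.d. from the conditional law. Let $D'$ be their largest deviation from that law over half-lines, with $D'=0$ if $N=0$. Then
$$nD\le|N-\mathbb EN|+ND'.$$
Integrating the DKW bound gives $\mathbb E[ND'\mid N]\le2\sqrt N$. Also $\mathbb E|N-\mathbb EN|\le\sqrt{n\alpha}$. This proves the first claim.

For the second, with probability at least $1-4e^{-x}$ we have both $|N-\mathbb EN|\le\sqrt{2n\alpha x}+x\le2.5\sqrt{n\alpha x}$ and $ND'\le\sqrt{Nx/2}$. Then $N\le3.5\,n\alpha$, and so $nD\le4\sqrt{n\alpha x}$. $\square$

**Proof of Lemma 3.** Put $t=2x/V$. Since $R(p)\ge0$,
$$\mathbb E e^{-tR(p)}\le1-t\mu(p)+t^2V/2\le e^{-t(\mu(p)-x)}.$$
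So $\exp\big(t\,(j(\mu(p)-x)-X_j)\big)$ is a nonnegative supermartingale starting at one. If $Z>x$, it exceeds $e^{tb}$ at some time. By the maximal inequality, this has probability at most $e^{-tb}$. $\square$

**Consequences of the parameter choices.** The following facts are used in the next two proofs, where $\mu^*\le v\le48\mu^*$.

We have $T\epsilon_0\ge W$, with equality when $h=(L/(vT))^{1/3}$. Also $W\ge\sqrt{LvT}\ge L>2$. Hence
$$1\le W/2<T\epsilon_S\le W,\qquad\text{and } h=c_0\sqrt v\text{ whenever }S\ge1. \tag{9}$$

By (3), a price in $[a_k,a_{k+1}]$ has $\mathbb E[R^2]\le8v\sqrt{a_k+v}$. By Lemma 3, its deficit with the stage-$i$ budget satisfies
$$\mathbb P(Z>x)\le e^{-L_ix/\epsilon_i}. \tag{10}$$
We apply (10) to the successive revenues of one arm or one hold, extended to an infinite sequence by independent copies.

Write $(a,a']$ for the cell of $p^\circ$. Then $z\ge v/2$, $dz=\epsilon_0$, $a'\le2v/z$, and $a'+2v\le 3v/z$. In particular $\Delta\ge hz^2/2\ge hv^2/8$. For prices $p\in[a,a']$, (3) gives
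$$y(p)\le2z,\qquad\text{and } y(p)\ge z/288\text{ if }\mu(p)\ge\mu^*/2. \tag{11}$$

Round an optimal price down to $\Gamma$, or up to $1/T$ if it is below $1/T$. By (2), this shows $\mu(p^\circ)\ge\mu^*-1/T$. By (2), (9), and (11),
$$\mu(p)\ge\mu(p^\circ)-2\epsilon_0\ge\mu^*-3\epsilon_0\qquad\text{for }p\in[a,p^\circ]. \tag{12}$$

**Proof of Lemma 4.** Condition on the history before stage $i$. In this proof, $C$ and $c$ may depend on $c_0$ but not on $\kappa$.

Since $S\ge1$, we have $h=c_0\sqrt v$, and hence $(A+2)\epsilon_0\le v/96\le\mu^*/2$. Put $p_0=\min P$ and
$$\gamma=\sqrt{L_i/n_i}\le\frac{\epsilon_i}{\sqrt{\kappa h}}\le v\sqrt{h/\kappa}. \tag{13}$$

*Step 1: the required samples are observed.* We have $\mu(\ell)\ge\mu^*-(A+2)\epsilon_i$. For $i=0$ this follows from (12). For $i\ge1$ it follows from (6), (2), and $1/T\le\epsilon_i$, and in that case the same bound holds for $\mu(u)$.

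Every revenue has conditional mean at most $\mu^*$ and conditional variance at most $v$. By Freedman's inequality, with probability at least $1-e^{-L_i}$,
$$\bar R\le\mu^*+\sqrt{2v}\,\gamma+\gamma^2\le\mu^*+\frac{3\epsilon_i}{\sqrt{\kappa c_0}}\le\mu^*+\epsilon_i .$$
On this event $\lambda\le\mu^*-(A+3)\epsilon_i$. A hold of $\ell$, or of $u$ when $i\ge 1$, can then end in a drop only if its deficit exceeds $\epsilon_i$. By (10), outside an event of total probability at most $3e^{-L_i}$, neither price is dropped.

If $\ell$ is not dropped, the sweep lasts $n_i$ rounds and uses only prices at most $\ell<p_0$. On $[p_0,1]$, the function $\hat s$ then equals the empirical survival function of $B^{(2)}$ over the $n_i$ rounds that follow phase 1. If $u$ is not dropped, $\hat y$ is the frequency of $\{B^{(1)}\ge u\}$ over the $\lceil n_id\rceil$ rounds that follow the start of its hold.

Each of these two blocks of rounds has a fixed length and starts at a stopping time, so its auctions are i.i.d. Below we bound deviations for these blocks *without* conditioning on the absence of drops, and then take a union bound.

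*Step 2: the case $i=0$.* Since $\mu(p^\circ)\ge\mu(p_0)$, inequality (2) gives $p_0\big(y(p_0)-y(p^\circ)\big)\le d\,w(p^\circ)$. By Lemma 1(ii),
$$p_0\big(s(p_0)-s(p^\circ)\big)\le8d\,y(p_0)^2 .$$
Also $a'-p_0\le d$ and $s(p_0)\le y(p_0)^2\le4z^2$. Therefore $a'\big(s(p_0)-s(p^\circ)\big)\le36dz^2$, that is,
$$s(p_0)-s(p^\circ)\le36\Delta.$$

Let $p'$ be the least price in $P$ with $s(p_0)-s(p')>144\Delta$, if there is one. We have $n_0\Delta\ge\kappa L_0/8$. Apply the Chernoff bounds to the events $\{p_0\le B^{(2)}<p^\circ\}$ and $\{p_0\le B^{(2)}<p'\}$. Outside a further event of probability $2e^{-L_0}$, the price $p^\circ$ is kept, while $p'$ and all higher prices are removed. This proves the first and third conditions in (6).

By (11) and (12), $y(p_0)\ge z/288$. For a surviving $p$, Lemma 1(i) gives
$$y(p_0)-y(p)\le\frac{y(p_0)}{s(p_0)}\big(s(p_0)-s(p)\big)\le\frac{4\cdot288\cdot144\,\Delta}{z}.$$
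Now $a'\Delta/z=\epsilon_0$. So (2) and (12) give $\mu(p^\circ)-\mu(p)\le(2+165888)\epsilon_0\le A\epsilon_1$. Stage 1 is sound.

*Step 3: relative errors for $i\ge1$.* For a function $f$ on $P$, write $\operatorname{osc}f=\max_Pf-\min_Pf$. Put
$$\eta=\gamma\sqrt h/v,\qquad\rho=\eta+\gamma/z .$$
By (13) and $z\ge v/2$,
$$v\eta\le\epsilon_i/\sqrt\kappa,\qquad\rho\le3\eta/\sqrt h\le3/\sqrt\kappa. \tag{14}$$
By (6) and (11), $cz\le y\le2z$ on $P$. Hence $cz^2\le s\le4z^2$ on $P$.

Apply Lemma 2 three times, with $x=L_i$:

- to $B^{(2)}$ in the sweep block, with $J=[p_0,1]$ and $\alpha=4z^2$;
- to $B^{(2)}$ in the sweep block, with $J=[p_0,u)$ and $\alpha=144\Delta$;
- to $B^{(1)}$ in the calibration block, with $J=[u,1]$ and $\alpha=2z$.

The sample-size conditions hold because $\gamma^2\le hv^2\le\min\{4z^2,144\Delta,2zd\}$. Outside a further event of probability $12e^{-L_i}$, we obtain
$$\sup_{[p_0,1]}|\hat s-s|\le8z\gamma,\qquad\operatorname{osc}(\hat s-s)\le96\sqrt\Delta\,\gamma,\qquad|\hat y-y(u)|\le4\gamma\sqrt{2z/d}\le\frac{6z\eta}{c_0}. \tag{15}$$

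Take $\kappa$ large, so that $\rho$ is small. Then $\xi=\ln(\hat s/s)$ satisfies $|\xi|\le C\rho$ on $P$. By Lemma 1(i) and (15), both $\psi_\theta(\hat s(u))$ and $\hat y$ are within $C\rho\,y(u)$ of $y(u)$. The true $\theta$ is feasible in the calibration phase, so the same holds for $\psi_{\hat\theta}(\hat s(u))$. Thus
$$\Big|\ln\frac{\psi_{\hat\theta}(\hat s(u))}{\psi_\theta(\hat s(u))}\Big|\le C\rho. \tag{16}$$
Since $\hat s(p)\ge\hat s(u)$ on $P$, Lemma 1(iii) extends (16) from $u$ to every $p\in P$. Together with Lemma 1(i), this shows that
$$r(p):=\ln\frac{\psi_{\hat\theta}(\hat s(p))}{y(p)}\quad\text{satisfies}\quad|r|\le C\rho\ \text{ on }P. \tag{17}$$

*Step 4: the error varies little within the cell.* By (1),
$$\hat\mu(p)-\mu(p)=p\,y(p)\big(e^{r(p)}-1\big)+\int_p^u(\hat s-s)-\int_u^1s. \tag{18}$$
The last term does not depend on $p$. The middle term has absolute value at most $8dz\gamma=8hv\gamma\le8v\eta$. We claim that the first term has oscillation at most $Cv\eta$.

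If $z>1/8$, then $\rho\le\eta+8\gamma\le C\eta$, because $\gamma=\eta v/\sqrt h\le\eta/\sqrt{c_0}$. The claim follows from (17) and $py(p)\le v$.

Now suppose $z\le1/8$. Then $a\ge7v$, so $\Delta\le2hz^2$. By (6) and Lemma 1(i),
$$\operatorname{osc}\ln y\le\operatorname{osc}\ln s\le Ch,\qquad\operatorname{osc}\big(py(p)\big)\le2dz+Ca'zh\le Chv. \tag{19}$$
By (15),
$$\operatorname{osc}\frac{\hat s}{s}\le\frac{\operatorname{osc}(\hat s-s)}{\min_Ps}+\max_P|\hat s-s|\cdot\operatorname{osc}\frac1s\le C\sqrt h\,\frac\gamma z .$$
Hence $\operatorname{osc}\xi\le C\sqrt h\,\rho$.

On $P$ we have $s\le1/16$, and $|\xi|\le C\rho\le\ln2$ for large $\kappa$. So Lemma 1(iv) applies, and (16) gives $|\hat\theta-\theta|\le C\rho$. Write $r=f(\ln s,\xi)$, where
$$f(t,\xi)=\Lambda(\hat\theta,t+\xi)-\Lambda(\theta,t).$$
On the region $t\le\ln\frac1{16}$, $|\xi|\le C\rho$, Lemma 1(i) gives $|\partial_\xi f|\le1$, and Lemma 1(iv) gives $|\partial_tf|\le C\rho$. Therefore
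$$\operatorname{osc}r\le\operatorname{osc}\xi+C\rho\operatorname{osc}\ln s\le C\sqrt h\,\rho .$$
By (17), (19), and (14), the first term of (18) has oscillation at most $Chv\rho+Cv\sqrt h\,\rho\le Cv\eta$. This proves the claim.

In both cases, $\operatorname{osc}(\hat\mu-\mu)\le Cv\eta\le C\epsilon_i/\sqrt\kappa$. Fix $\kappa$ so that this is at most $\epsilon_i$. Then $p^\circ$ survives the pruning, and every survivor satisfies
$$\mu(p)\ge\mu(p^\circ)-2\epsilon_i\ge\mu(p^\circ)-A\epsilon_{i+1}.$$
The third condition in (6) passes to subsets. The total failure probability is at most $15e^{-L_i}$. $\square$

**Proof of Lemma 5.** Let the algorithm complete all its stages, even if this takes more than $T$ rounds. This can only increase the regret.

*Lengths and budgets.* For $i<S$ we have $n_id_k\ge1$ and $\sum_kd_k\le3$, so stage $i$ lasts at most $8n_i$ rounds. By (9) and $L_i\le L(1+S-i)$, for all $i\le S$,
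$$n_i\le C(1+S-i)4^{i-S}T,\qquad n_i\epsilon_i\le C(1+S-i)2^{i-S}W. \tag{20}$$
In particular, the whole run lasts at most $CT$ rounds. Moreover,
$$\sum_k\sqrt{a_k+v}\le\sqrt2\sum_{j\ge0}(1+h)^{-j/2}\le5/h .$$
Using (9) again, in every stage $i\le S$,
$$b_k\ge v,\qquad\sum_kb_k\le\frac{20L_iv}{h\epsilon_i}\le Cn_i\epsilon_i. \tag{21}$$

*A bound valid on every sample path.* In stage $i$, take whichever of the arms $a$ and $\ell$ has the larger mean. Write its mean as $\mu^*-g_i$, and let $Z_i$ be its deficit in phase 1. Its index never falls below $\lambda'=\mu^*-g_i-Z_i$, and $\lambda'\le v$.

Consider any arm of cell $k$ that is played $N\ge1$ times in phase 1. Just before its last play, its index was at least $\lambda'$. So its total revenue is at least
$$(N-1)\lambda'-b_k\ge N\lambda'-2b_k .$$
Summing over arms and using (21) gives $\bar R\ge\lambda'-C\epsilon_i$. If $i<S$, it follows that $\lambda\ge\lambda'-C\epsilon_i$. Similarly, a hold of length $N$ earns at least $(N-1)\lambda-b_k\ge N\lambda-2b_k$. Therefore
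$$D_i:=\sum_{t\text{ in stage }i}\big(\mu^*-R_t(p_t)\big)\le Cn_i(g_i+Z_i+\epsilon_i). \tag{22}$$

*The gaps.* If stage $j$ is sound, then
$$g_i\le(A+2)\epsilon_j\qquad\text{for all }i\ge j. \tag{23}$$
For $j=0$ this is (12) applied to the arm $a$. For $j\ge1$ it holds because $P$ only shrinks and $\ell$ is at most $1/T$ below a point of $P$.

*Expectation.* Split according to the first unsound stage. Lemma 4 and (23) give
$$\mathbb Eg_i\le(A+2)\Big(\epsilon_i+15\sum_{j<i}e^{-L_j}\epsilon_j\Big)\le C\epsilon_i,$$
since $e^{-L_j}\epsilon_j\le(2/e)^{S-j}\epsilon_S$. By (10), $\mathbb EZ_i\le\epsilon_i$. Thus (20) and (22) give $\mathbb E\sum_iD_i\le CW$.

The regret equals $\sum_iD_i+\sum_t\big(R_t(p_t)-\mu(p_t)\big)$. The second sum is a martingale stopped at a bounded time, so it has mean zero.

*High probability.* By Freedman's inequality, this martingale is at most $C\sqrt{vTL}+L\le CW$, except with probability $e^{-L}$. If in addition all stages are sound and all $Z_i\le\epsilon_i$, then (20), (22), and (23) bound the regret by $CW$. The total failure probability is at most
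$$16\sum_{i<S}e^{-L_i}+2e^{-L}\le12e^{-L}.\qquad\square$$

**Proof of Theorem 1.** We always have $\mathrm{Reg}_T\le\mu^*T$. Also
$$L\,\Phi(\mu^*,T/L)\ge\min\big\{\mu^*T,\sqrt{\mu^*LT}\big\}. \tag{24}$$
This settles the case $\mu^*T<24L$. Assume from now on that $\mu^*T\ge24L$.

Let $\nu=\max_{l\ge0}2^{-l}y(2^{-l})$. Then $py(p)\le2\nu$ for all $p$, and $\int_0^1s\le\int_0^\infty\min\{1,2\nu/x\}^2dx=4\nu$. So $\nu\le\mu^*\le6\nu$. Define $j^*$ by $\nu/4<2^{-j^*}\le\nu/2$, and put
$$x^*=x_{j^*}\ge\sqrt{\mu^*LT/24}\ge L .$$

Consider a level with $2^{-j}\ge2\nu$, so that $j\le j^*-2$. There each price $2^{-l}$ sells with probability at most $2^{l-j}/2$. By the Chernoff bound, it ends the loop with probability at most $e^{-x_j-l}$. Since $x_j=2^{(j^*-j)/2}x^*$ and $x^*\ge\ln20$, these probabilities sum to at most $e^{-x^*}$.

The maximizer $l$ in the definition of $\nu$ satisfies $l\le j^*$ and $y(2^{-l})\ge2\cdot2^{l-j^*}$. So if level $j^*$ is reached, the loop continues past it with probability at most $e^{-x^*}$.

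Hence, with probability at least $1-2e^{-x^*}$, the loop ends at a level $j\le j^*$ with $\nu/4<2^{-j}<2\nu$. On this event $\mu^*\le v\le48\mu^*$ and $vT\ge L$. The loop has then used at most $C\sum_{j\le j^*}2^jx_j\le C\sqrt{LT/\mu^*}$ rounds, so its regret is at most $C\sqrt{\mu^*LT}$. Lemma 5 applies to the remaining rounds, with
$$W=\min\big\{c_0^{-1/2}v^{1/4}\sqrt{LT},\ L^{1/3}(vT)^{2/3}\big\}\le C\,L\,\Phi(\mu^*,T/L).$$
By (24), this proves the bound with failure probability at most $14e^{-L}\le\delta$.

For the expectation, failure of the loop contributes at most $2\mu^*Te^{-x^*}\le48(x^*)^2e^{-x^*}\le C$. This is absorbed by (24). $\square$

**Proof of Theorem 2.** Put $T'=T/L$ and $\alpha=v/(8m)$. For a small absolute constant $c_1\le1/8$, let
$$K=\Big\lceil4\min\big\{v^{-1/2},\max\{1,(vT')^{1/3}\}\big\}\Big\rceil,\qquad\eta=c_1\min\Big\{\frac1K,\sqrt{\frac K{vT'}}\Big\}.$$
Then $4\le K\le5v^{-1/2}$.

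*The distributions.* Divide $[\frac12,1]$ into $K$ equal intervals $I_1,\dots,I_K$. Let $\phi_k$ be the tent function that vanishes outside $I_k$ and has height $\eta$ at its midpoint. Its slopes have absolute value $4K\eta\le\frac12$. Let $\phi_0=0$.

Under $F_k$, a bid is at least $p$ with probability
$$q_k(p)=\begin{cases}2\alpha,&0<p\le\frac12,\\ \alpha\big(1+\phi_k(p)\big)/p,&\frac12\le p\le1.\end{cases}$$
Almost everywhere on $(\frac12,1)$ we have $-q_k'=\alpha(1+\phi_k-p\phi_k')/p^2>0$. So $F_k$ is a distribution, and its only atoms are at 0 and 1. We have $mq_k\le v/4$ and $(1-q_k)^{m-1}\ge3/4$. Hence $3v/32\le y(1)\le\mu^*\le2m\alpha\le v$.

The revenue curve is nondecreasing on $[0,\frac12]$. On $(\frac12,1)$, differentiating (1) gives
$$\mu'(p)=m(1-q_k)^{m-1}\big(pq_k\big)'=\frac v8(1-q_k)^{m-1}\phi_k'(p).$$
Thus, for $k\ge1$, every price outside $I_k$ has regret at least $3v\eta/32$ under $F_k$.

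*Information in one round.* For $0<p<1$, the law of $R(p)$ consists of:

- an atom $(1-q_k(p))^m$ at 0;
- an atom $mq_k(p)(1-q_k(p))^{m-1}$ at $p$;
- the density $f_k=m(m-1)q_k(1-q_k)^{m-2}(-q_k')$ on $(p,1)$;
- an atom at 1 that does not depend on $k$.

For $p\in\{0,1\}$, the density part is the same and no atom depends on $k$.

Let $\omega=(1-q_k)/(1-q_0)$. Then $1-v\eta\le\omega^j\le1$ for $0\le j\le m$. On $I_k$,
$$f_k/f_0=(1+\phi_k)\,\omega^{m-2}\,(1+\phi_k-p\phi_k').$$
This ratio is at least $1/4$ and within $CK\eta$ of one. Moreover $f_0\le v^2/8$, the interval $I_k$ has length $1/(2K)$, and $f_k=f_0$ elsewhere.

The atoms under $F_k$ and $F_0$ differ only if $p\in I_k$. In that case the atom at 0 changes by a factor in $[1-v\eta,1]$. The atom at $p$ has mass at most $v$ and changes by a factor in $[1-\eta,1+\eta]$.

We bound relative entropy by the $\chi^2$ divergence. The relative entropy of the law of $R(p)$ under $F_0$ with respect to its law under $F_k$ is then at most
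$$C\eta^2\big(v\,\mathbb 1\{p\in I_k\}+v^2K\big).$$

*Testing.* Let $\mathbb P_k$ be the law of the whole interaction under $F_k$, and let $N_k$ count the plays in $I_k$. Choose $k\ge1$ with $\mathbb E_0N_k\le T/K$. By the chain rule and $v^2K\le25v/K$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le C\eta^2Tv/K\le Cc_1^2L\le L/8$$
when $c_1$ is small enough.

The event $E=\{N_k\le T/2\}$ has $\mathbb P_0(E)\ge\frac12$ by Markov's inequality. Data processing gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\ge\mathbb P_0(E)\ln\frac1{\mathbb P_k(E)}-\ln2 .$$
Since $\delta\le1/20$, it follows that $\mathbb P_k(E)\ge\frac14e^{-L/4}\ge\frac14\sqrt\delta>\delta$. On $E$, the regret under $F_k$ is at least
$$\frac{3v\eta T}{64}=\frac{3c_1L}{64}\min\Big\{\frac{vT'}K,\sqrt{KvT'}\Big\}.$$
If $vT'\le1$, then $K=4$ and the minimum is $vT'/4$. Otherwise $vT'/K\ge(vT')^{2/3}/5$ and $\sqrt{KvT'}\ge\min\{v^{1/4}\sqrt{T'},(vT')^{2/3}\}$. In both cases the minimum is at least $\Phi(v,T')/5$. $\square$

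**Proof of Theorem 3.** Let $\bar M=\mathbb EM$ and $\varphi(q)=\mathbb E(1-q)^M$. Suppose that a bid reaches $p>0$ with probability $q$. Then $1-y(p)=\varphi(q)$ and $w(p)=-q\varphi'(q)$.

For the binomial law with $m$ trials, set $\theta=1/m$. For the negative binomial law with shape $r$, set $\theta=-1/r$. In both cases $\varphi(q)=(1-\theta\bar Mq)^{1/\theta}$, so $w=(\varphi^{1-\theta}-\varphi)/\theta$. For the Poisson law, $\varphi(q)=e^{-\bar Mq}$ and $w=-\varphi\ln\varphi$, which is the case $\theta=0$.

At $p=0$ we have $y=s=1$. So (5) holds with $\theta\in[-1,\frac12]$, and the proof of Theorem 1 applies unchanged. $\square$

**Proof of Theorem 4.** Let $\hat y$ and $\hat s$ be the empirical survival functions of $B^{(1)}$ and $B^{(2)}$ over all $T$ rounds. Then
$$\frac1T\sum_t\big(R_t(p)-\mu(p)\big)=p\big(\hat y(p)-y(p)\big)+\int_p^1(\hat s-s).$$
For $p\in(2^{-l-1},2^{-l}]$, apply Lemma 2 with $J=[2^{-l-1},1]$ and $\alpha=2^{l+1}\mu^*$. This gives
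$$\mathbb E\sup_pp\,|\hat y(p)-y(p)|\le\sum_{l\ge0}3\cdot2^{-l}\sqrt{2^{l+1}\mu^*/T}\le C\sqrt{\mu^*/T}.$$
Since $s(x)\le\mu^*/x$, we also have $\mathbb E\int_0^1|\hat s-s|\le\int_0^1\sqrt{\mu^*/(xT)}\,dx=2\sqrt{\mu^*/T}$. This proves (7).

The second claim follows from (7) and Theorem 1, because $\sqrt{\mu^*T}\le\Phi(\mu^*,T)$ when $\mu^*T\ge1$. $\square$

**Proof of Theorem 5.** Only blocks with $2^r\le T$ begin by round $T$. The function $\Phi(\mu^*,t)/\sqrt t$ is nondecreasing in $t$. So Theorem 1 bounds the expected regret by
$$C\sum_{r:\,2^r\le T}\Phi(\mu^*,2^r)\le C\,\Phi(\mu^*,T)\sum_{r:\,2^r\le T}\sqrt{2^r/T}\le C\,\Phi(\mu^*,T).\qquad\square$$
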